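# On the Completeness of Statistical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022) found that BERT, trained on random logical reasoning problems, learns *statistical features* in place of reasoning. They argued that these features can be neither listed nor jointly removed. We give a complete list. On sparse random problems, the acceptance probability of **every** constant-depth, polynomial-size network is a function of how often each constant-radius neighborhood occurs, up to any inverse-polynomial error. The same function works for all sparse distributions at once. We prove that this statement is *equivalent* to a worst-case conjecture: no fixed depth and polynomial size suffice to compose every constant number of permutations. We then remove all these features jointly, in polynomial time and with constant oversampling. The same conjecture also implies Feige's random 3-SAT hypothesis for constant-depth threshold circuits.

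## 1 Introduction

A network can score almost perfectly on one distribution of logic problems and fail on another distribution over the same problems. Zhang et al. (2022) traced this paradox to statistics that correlate with the label, such as the number of rules and their average length. They removed one statistic by down-sampling and found that the cost grows quickly when several are removed together. They also suggested that some features may be too complicated for anyone to write down.

This leaves a basic question: *what exactly can a shallow network extract from a random reasoning problem?*

On the one hand, known lower bounds for transformers say that particular tasks are out of reach. They do not say what a network computes instead. On the other hand, a description of what it computes looks unlikely. Attention connects every token to every other, so nothing in the architecture is local, and a shallow network can sort, count and do arithmetic on its entire input.

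We show that a description exists. Define the *census* of a problem to be the number of occurrences of each neighborhood of a fixed radius. Under a worst-case hypothesis about pointer chasing, we prove the following.

- **The census contains every feature** (Theorem 1). For any task and any weights, a shallow network behaves on sparse random problems as a function of the census. This conclusion also implies the hypothesis.
- **The reason is deterministic** (Theorem 2). One can reshuffle the arguments of locally identical rules throughout a problem without the network noticing.
- **The features can be removed together** (Theorem 3). Almost every random Horn problem that is not settled near its query has a true version and a false version with exactly the same census.
- **Sound shallow reasoning fails on average** (Theorem 4). No constant-depth threshold circuit refutes random 3-CNF formulas at any constant density.

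The results are asymptotic in the number of predicates and concern models that answer without a chain of thought. Full proofs are in the appendices.

## 2 A Scalable Problem Space for Logical Reasoning

### 2.1 Problems and Samplers

A *signature* is a finite set of colors and a finite set of rule symbols, each with an arity. A *problem* consists of $n$ colored predicates and a list of *rules*. Each rule is a symbol applied to a tuple of distinct predicates.

In SimpleLogic, the problem space of Zhang et al., colors mark the facts and the query. The symbols are the definite clauses with one, two or three premises. The label says whether the query is provable.

We identify a problem with its bipartite graph. The nodes are the predicates and rules, labeled by color or symbol. Each rule is joined to its arguments by edges labeled with their positions. Distances, degrees, cycles and isomorphisms all refer to this labeled graph.

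A sampler is **$\lambda$-sparse** if it fixes the colors and draws $m\le\lambda n$ rules independently, with each draw giving any particular rule of arity $b$ probability at most $\lambda n^{-b}$. Different draws may have different distributions, and no symmetry is required. Planted assignments and hidden communities are therefore allowed.

The Rule-Priority sampler (RP) chooses the numbers of facts and rules uniformly from $[1,n]$ and $[0,4n]$. It then draws the facts, rules and query at random. Conditioned on the facts, the query and the number of rules, RP is $4$-sparse.

### 2.2 Networks

A *presentation* gives the predicates distinct random names from a vocabulary. It lists the colored predicates in random order and then the rules in random order. All these choices are uniform, and all items are encoded by fixed-length bit strings, with padding.

A **$(d,c)$-network** is a circuit of unweighted threshold gates, with free negations, depth at most $d$ and at most $n^c$ wires. Such circuits simulate logarithmic-precision transformers with a constant number of layers (Merrill and Sabharwal, 2023). For a given network, write

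$$p(G)=\Pr[\text{the network accepts a random presentation of }G].$$

We do not assume that the network is invariant under renaming or reordering.

### 2.3 Statistical Features

The ball $B_R(v)$ is the subgraph induced by the nodes within distance $R$ of $v$, rooted at $v$. The **$R$-census** of $G$ is the multiset of isomorphism types of these balls.

The census determines the features #fact, #rule and branching_factor found by Zhang et al. It also contains the ball around the query, so it accounts for a bounded number of true reasoning steps. Each fixed entry can be computed in constant depth. For a sparse sampler and fixed $R$, the census has a description of $n^{o(1)}$ bits with high probability (Appendix B.2), so it discards almost everything about the problem.

## 3 Shallow Networks Compute Only Statistical Features

### 3.1 The Census Is Complete

The problem $\mathrm{Chase}_{k,w}$ takes $k$ permutations of $[w]$, given as matrices, and asks whether $\pi_k\cdots\pi_1(1)=1$. Below, $d,c,A$ are positive integers.

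**Theorem 1.** *The following statements are equivalent.*

**(PC)** *For all $d,c$ there is a $k$ such that, for all large $w$, no threshold circuit of depth $d$ with at most $w^c$ wires solves $\mathrm{Chase}_{k,w}$ on all inputs.*

**(SF)** *For all $d,c,A$ there is an $R$ with the following property. For every signature, every $\lambda$, all large $n$ and every $(d,c)$-network, there is a function $F$ such that, under every $\lambda$-sparse sampler,*

$$\Pr_G\Big[\,\big|p(G)-F(R\text{-census of }G)\big|>n^{-A}\Big]\le n^{-A}.$$

**The hypothesis.** Multiplying $w$ permutations of $[w]$ is complete for logarithmic space (Cook and McKenzie, 1987), and repeated doubling does it in depth $O(\log w)$. Statement (PC) follows from the conjecture that, at each polynomial size, depth $\Omega(\log w)$ is necessary.

Indeed, $w^2$ copies of a depth-$d$ circuit for $\mathrm{Chase}_{k,w}$ multiply $k$ permutations. A $k$-ary tree of these multiplies $w$ permutations in depth $d\lceil\log w/\log k\rceil$. The conjecture therefore gives $k=2^{O(d)}$, and our proof then gives $R=2^{O(d)}$ for fixed $c$ and $A$.

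Statement (PC) is unproved, and it implies that logarithmic space is not contained in $\mathsf{TC}^0$. Theorem 1 shows that no weaker assumption can give (SF).

**Changing the data does not change the function.** The function $F$ depends on the network but not on the sampler. If $Y$ is the label, the accuracy on any sparse sampler is

$$\mathbb E\big[YF+(1-Y)(1-F)\big]\pm2n^{-A}.$$

High accuracy thus shows only that the census predicts the label on that distribution. Any larger change in accuracy between two samplers comes from a change in the joint law of census and label.

**Mixing and filtering do not help.** The bound in (SF) passes to every mixture of $\lambda$-sparse samplers, including RP. If a filter on problems keeps a fraction at least $n^{-B}$, the exceptional probability becomes at most $n^{B-A}$. Since $A$ is arbitrary, the theorem covers stratifying by proof depth, balancing features and adversarial filtering, at any polynomial oversampling cost.

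### 3.2 Shallow Networks Cannot Notice a Shuffle

Fix an odd $\ell$ and put $g=2\ell+2$. A cycle is *short* if its length is at most $g$. A rule $e$ is *clear* if every short cycle is at distance more than $\ell$ from it. Its *type* is then $B_\ell(e)$. This is a tree, because a ball of radius $\ell$ that is not a tree contains a short cycle. A clear rule is **common** if at least $n^{2/3}$ clear rules have its type.

For each common type, write its rules as the rows of a table, with one column per argument position. Call the cells *slots* and the predicate occurrences in them *tokens*. A **shuffle** permutes the tokens within every column. It is *even* if all these permutations are even. It is *admissible* if the resulting graph has no short cycle through a row of any table, where a repeated argument counts as a cycle of length two.

**Theorem 2.** *Assume (PC). For all $d,c,A$ there is an $\ell_0$ such that the following holds for every odd $\ell\ge\ell_0$, every signature, every $\lambda$ and all large $n$. Let $G$ have at most $\lambda n$ rules and maximum degree at most $\log n$, and let $H$ be an even admissible shuffle of $G$. Then every $(d,c)$-network satisfies $|p(G)-p(H)|\le n^{-A}$.*

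We sketch the argument here and give it in full in Appendices A and B. Take many distant rows of one table and rewire the trees below them, with one permutation per level. Up to renaming, the result depends only on the product of these permutations. A network that notices a rotation of three distant tokens can therefore chase pointers. We then reach any even admissible shuffle by such rotations, without ever creating a short cycle. Finally, we show that two typical random problems with the same census are even admissible shuffles of each other.

**Evenness is necessary.** Exchanging the heads of two opposite rules splits a long directed cycle in two. This changes the sign of the permutation that the rules describe, and a constant-depth circuit can compute that sign by counting inversions. This observation is due to Niemistö (see Harwath and Schweikardt, 2016). In sparse random problems, small isolated components cancel all such signs.

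## 4 Statistical Features Can Be Removed Jointly

Let $G$ be a SimpleLogic problem with query $q$, and let $U=B_g(q)$. Call $G$ **open** if $q$ is not provable within $U$, but becomes provable there once all predicates at distance exactly $g$ are made facts. By monotonicity, if $G$ is not open then reasoning inside $U$ settles its label.

**Theorem 3.** *Fix an odd $\ell$. An RP problem is open with probability at least a constant $\delta(\ell)>0$. For all but an $o(1)$ fraction of open RP problems $G$, a polynomial-time algorithm edits $O(\log\log n)$ rules to obtain a false problem $G_0$ and a true problem $G_1$, both with exactly the $\ell$-census of $G$.*

*If (PC) holds and $\ell\ge\ell_0(d,c,A)$, then also $|p(G_b)-p(G)|\le n^{-A}$ for $b=0,1$ and every $(d,c)$-network.*

The first part is unconditional. The proof is in Appendix C.

To build a dataset, draw an open problem, toss a fair coin $Y$, and output $G_Y$. Relative to the open problems on which the algorithm succeeds, this meets the three criteria of Zhang et al. for all functions of the $\ell$-census at once:

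1. The label is independent of the features.
2. The joint distribution of the features is unchanged.
3. Each input problem yields one output problem.

The oversampling factor is about $1/\delta(\ell)$, independent of $n$. Under (PC), no other feature is left for a $(d,c)$-network: its accuracy is at most $1/2+n^{-A}$, even if it is trained on this dataset.

## 5 Shallow Networks Cannot Refute Random Formulas

The same method applies beyond definite clauses. A *refuter* is a network that accepts no presentation of a satisfiable formula. For large $\lambda$, almost all 3-CNF formulas with $\lambda n$ clauses are unsatisfiable. Feige (2002) conjectured that no polynomial-time refuter accepts most of them.

**Theorem 4.** *Assume (PC). For all $d,c,\lambda$, a $(d,c)$-network that is a refuter accepts a uniformly random 3-CNF formula with $n$ variables and $\lfloor\lambda n\rfloor$ clauses with probability $o(1)$.*

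The proof, in Appendix D, shuffles a random formula into a satisfiable one.

## 6 Related Work

Work following Zhang et al. (2022) removes chosen shortcuts and tests the effect empirically. Vompa and Tammet (2026) build pairs of Horn problems with opposite labels and similar statistics, and report that higher-order correlations remain. Aldabbas et al. (2026) rewire chains while preserving entity counts. Theorem 3 uses such pairs too, but matches the entire census and proves that this suffices.

Theoretical work mostly treats particular tasks. Sanford et al. (2024) derive transformer lower bounds for multi-hop problems from the one-versus-two-cycles conjecture, a relative of (PC) for massively parallel computation. Abbe et al. (2024) study a barrier to learning globally defined targets. Theorem 1 describes the network itself, whatever its task or training.

The closest earlier results are locality theorems. Anderson et al. (2012) prove that invariant queries computed without threshold gates are Gaifman-local with polylogarithmic radius. That radius exceeds the diameter of the components of a typical sparse random problem. Harwath and Schweikardt (2016) show that, once modular counting is allowed, neighborhood counts do not determine invariant properties in the worst case, even at sublinear radius. Theorem 1 obtains constant radius, on average, with full threshold counting. Ghaffari et al. (2019) obtain conditional locality for massively parallel algorithms that are component-stable, a restriction that excludes global statistics.

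We borrow several ideas. Rewiring a neighborhood layer by layer to embed a hard instance follows Anderson et al. and Ghaffari et al. The commutator in Lemma 2 is in the style of Barrington (1989). Pairing half-edges by neighborhood type comes from Bordenave and Caputo (2015). Avoiding short cycles by switching with distant edges goes back to Erdős and Sachs (1963).

Local statistics are also used as a model of efficient inference on sparse graphs (Banks et al., 2021). Forms of Feige's hypothesis are known for sum-of-squares proofs (Grigoriev, 2001; Schoenebeck, 2008) and statistical algorithms (Feldman et al., 2015). We know of no earlier derivation for threshold circuits from a worst-case assumption.

## 7 Conclusion

The claim that shallow networks use only statistical features has an exact form, and that form is equivalent to the worst-case hardness of pointer chasing. The features are neighborhood counts, and rewiring removes them all at once. One case left open is the Label-Priority sampler of Zhang et al. with many thin layers. It has short cycles throughout and is not sparse in our sense.

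## References

- Abbe, Bengio, Lotfi, Sandon and Saremi. 2024. How far can transformers reason? *NeurIPS*.
- Aldabbas, Elsafty and Sifa. 2026. Removing shortcuts is not enough: Auditing graph reasoning. arXiv:2612.36721.
- Anderson, van Melkebeek, Schweikardt and Segoufin. 2012. Locality from circuit lower bounds. *SIAM J. Comput.*
- Banks, Mohanty and Raghavendra. 2021. Local statistics, semidefinite programming, and community detection. *SODA*.
- Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*.
- Bordenave and Caputo. 2015. Large deviations of empirical neighborhood distribution in sparse random graphs. *PTRF*.
- Cook and McKenzie. 1987. Problems complete for deterministic logarithmic space. *J. Algorithms*.
- Erdős and Sachs. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*.
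- Feige. 2002. Relations between average case complexity and approximation complexity. *STOC*.
- Feldman, Perkins and Vempala. 2015. On the complexity of random satisfiability problems with planted solutions. *STOC*.
- Ghaffari, Kuhn and Uitto. 2019. Conditional hardness results for massively parallel computation from distributed lower bounds. *FOCS*.
- Grigoriev. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *TCS*.
- Harwath and Schweikardt. 2016. On the locality of arb-invariant first-order formulas with modulo counting quantifiers. arXiv:1611.07716.
- Merrill and Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*.
- Sanford, Hsu and Telgarsky. 2024. Transformers, parallel computation, and logarithmic depth. *ICML*.
- Schoenebeck. 2008. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.
- Vompa and Tammet. 2026. The scaling properties of implicit deductive reasoning in transformers. arXiv:2605.04330.
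- Zhang, Li, Meng, Chang and Van den Broeck. 2022. On the paradox of learning to reason from data. arXiv:2205.11502.

## A Proof of Theorem 2

Take $k$ from (PC) for depth $d+2$ and exponent $2c+4A+14$, and set $\ell_0=4k+5$. Tables, slots and common rules always refer to the original problem $G$. Shuffles preserve degrees, so every ball of constant radius has $\mathrm{polylog}(n)$ nodes. A *rotation* cyclically permutes the tokens in three slots of one column.

### A.1 Shuffles Preserve Local Views

The *unfolding* at a node is the labeled tree of non-backtracking walks of length at most $\ell$ from it. It equals the $\ell$-ball whenever that ball is a tree.

**Lemma 1.** *Every shuffle preserves the unfolding at each node. An admissible shuffle also preserves the $\ell$-ball of each common rule, up to isomorphism.*

*Proof.* Split each edge into two half-edges. For a half-edge $\alpha$ at $v$, let $V_j(\alpha)$ be the labeled tree of non-backtracking walks of length at most $j$ from $v$ that do not start along $\alpha$.

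A shuffle changes only how half-edges are paired. By the definition of a column, the old and new partners of a half-edge have the same position label and, in $G$, the same $V_j$ for $j\le\ell-1$. The tree $V_j(\alpha)$ is assembled from the trees $V_{j-1}$ of the partners of the other half-edges at $v$. By induction, the shuffle preserves $V_j$ for $j\le\ell-1$. The unfolding at $v$ is assembled from the trees $V_{\ell-1}$ of the partners of all its half-edges, so it is preserved too.

In an admissible shuffle, a short cycle avoids the common rules and is therefore a cycle of $G$. Consider a shortest path from it to the set of common rules. All its edges except the last are edges of $G$. Its last predicate owns a token, so that predicate is adjacent to a common rule in $G$ as well. The path thus has length more than $\ell$. Hence the $\ell$-ball of each common rule is still a tree and equals its unfolding. ∎

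### A.2 One Rotation Is Invisible

**Lemma 2.** *Let $K$ be an admissible shuffle. Let $K'$ result from rotating three slots whose rules are at pairwise distance more than $2\ell$ in $K$. Then $|p(K)-p(K')|<n^{-A-2}$.*

*Proof.* Let $w=\lceil\sqrt n\rceil$. The table has at least $n^{2/3}$ rows, so we can greedily extend the three rules to rows $e_1,\dots,e_{w+2}$ at pairwise distance more than $2\ell$. Their $\ell$-balls are disjoint and, by Lemma 1, are isomorphic trees.

In each ball, take the branch hanging from the slot in our column. These branches are copies of one tree $T$, with root $x$ and depth at most $\ell-1$. Write $(u,s)$ for the copy of $u\in T$ below $e_s$. Only nodes at depth $\ell-1$ can have edges leaving the ball. For a permutation $\sigma$ of $[w+2]$, let $K^\sigma$ be the shuffle that joins $e_s$ to $(x,\sigma(s))$.

*Rewiring the levels.* Given permutations $\rho_1,\dots,\rho_{\ell-1}$ of $[w+2]$, define $K[\rho]$ as follows. For every $s$ and every edge $uv$ of $T$ from depth $j-1$ to depth $j$, replace the edge $(u,s)(v,s)$ by $(u,s)(v,\rho_j(s))$, keeping its label.

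Now rename each node $(u,s)$ of depth $j$ as $(u,\rho_{\ell-1}\cdots\rho_{j+1}(s))$. This restores all edges within the branches and fixes the nodes of depth $\ell-1$. Therefore

$$K[\rho]\cong K^{\sigma},\qquad \sigma=\rho_{\ell-1}\cdots\rho_1.$$

*Embedding the instance.* Given an input to $\mathrm{Chase}_{k,w}$, extend its permutations to fix $a=w+1$ and $b=w+2$. Put $\Pi=\pi_k\cdots\pi_1$ and

$$\sigma=\big(\Pi\,(1\;a)\,\Pi^{-1}\,(1\;b)\big)^2=\big((\Pi(1)\;a)\,(1\;b)\big)^2.$$

If $\Pi(1)\ne1$, then $\sigma$ is the identity. Otherwise it is a fixed 3-cycle on $\{1,a,b\}$. Number the rows so that this 3-cycle produces $K'$.

The first expression for $\sigma$ has $4k+4\le\ell-1$ factors. Each is an input permutation, the inverse of one, or a fixed transposition. Use these factors as the $\rho_j$, padded with identities. Then $K[\rho]$ is isomorphic to $K'$ on yes-instances and to $K$ on no-instances.

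*Building the circuit.* The nodes of $K[\rho]$ and their labels do not depend on the input. Fix the names and the two orders of a presentation. Each argument of each rule is then either fixed or determined by one row or column of one input matrix. So every bit of the presentation is a constant or an OR of at most $w$ input bits.

Suppose that $|p(K)-p(K')|\ge n^{-A-2}$. Run the network on $n^{2A+5}$ independent presentations of $K[\rho]$. Use one threshold gate to compare the accepting fraction with $(p(K)+p(K'))/2$. By Hoeffding's inequality, the error on each input is at most $2e^{-n/2}<(w!)^{-k}$.

Some fixed choice of names and orders is therefore correct on all inputs. The resulting circuit has depth $d+2$ and at most $n^{c+2A+7}\le w^{2c+4A+14}$ wires. This contradicts the choice of $k$. ∎

### A.3 Rotations Reach Every Even Admissible Shuffle

Consider a rotation of an admissible shuffle, together with a set $Z$ of nodes. Call one of the three slots *remote* if its rule is at distance at least $2g$ from the other two rules and from $Z$.

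**Lemma 3.** *A new edge that meets an endpoint of the old edge of a remote slot lies on no short cycle, and on no path of length less than $g$ between nodes of $Z$.*

*Proof.* Delete the three old edges to obtain $K^\circ$. Let $W$ consist of their endpoints together with $Z$, and let $u$ be the endpoint in question. In $K^\circ$, the node $u$ is at distance at least $g$ from every other node of $W$. For its old neighbor this follows from admissibility, and for the rest from remoteness.

Exactly one new edge meets $u$, and $u\notin Z$. A cycle or path as in the statement must therefore continue from $u$ inside $K^\circ$ until it reaches another node of $W$. This takes at least $g$ further edges. ∎

In particular, if two of the three slots are remote, then Lemma 3 covers all three new edges and the rotation preserves admissibility.

*Proof of Theorem 2.* Reserve a set $S$ containing $\lceil n^{1/10}\rceil$ slots from every column, such that the rules of all these slots are at pairwise distance at least $2g$ in $H$. A greedy choice works, since there are $O(n^{1/3})$ columns and each has at least $n^{2/3}$ slots.

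Start from $G$ and *finish* the slots outside $S$ one at a time. A finished slot holds its token from $H$ and is never touched again. Each column always has at least $n^{1/10}$ unfinished slots, so the remote unfinished slots needed below always exist.

Suppose the next slot belongs to rule $e$, and its target token belongs to predicate $x$. Set $Z=\{x,e\}$.

*Step 1: separate $x$ from $e$.* Suppose the current graph has an $x$–$e$ path of length less than $g$. This path uses an unfinished slot. Otherwise it would lie in $H$ and, with the target edge, form a short cycle through $e$.

Rotate that slot with two remote unfinished slots. This destroys the path. By Lemma 3, it preserves admissibility and creates no new such path. There are only $\mathrm{polylog}(n)$ such paths, so after that many rotations $x$ and $e$ are at distance at least $g$.

*Step 2: insert the token.* The target token now lies in an unfinished slot of a rule $e'$ at distance at least $g-1>2\ell$ from $e$. Rotate this slot, the slot of $e$, and one remote unfinished slot, so that the token reaches its target.

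By Lemma 3, the two new edges other than $xe$ lie on no short cycle. A short cycle through $xe$ would then contain an old $x$–$e$ path of length less than $g$, and there is none. So the shuffle remains admissible, and the slot is finished.

*The reserved slots.* Eventually the current shuffle agrees with $H$ outside $S$. Both are even, so they differ by an even permutation of the reserved slots in each column. Write each such permutation as a product of at most $\lceil n^{1/10}\rceil$ 3-cycles.

Delete the edges of $S$ from $H$. Their endpoints are now at pairwise distance at least $g$, by the choice of $S$ and the admissibility of $H$. Hence every arrangement of the reserved tokens within their columns is admissible and keeps the reserved rules at pairwise distance at least $g$. We can therefore perform the remaining rotations.

We have reached $H$ by $n\,\mathrm{polylog}(n)\le n^2$ rotations, each covered by Lemma 2. The triangle inequality gives $|p(G)-p(H)|\le n^{-A}$. ∎

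## B Proof of Theorem 1

For the forward direction, assume (PC) and set

$$\ell=\ell_0,\qquad J=4(A+2),\qquad D=J(2g+2),\qquad R=D+g.$$

The *pieces* of a problem are the components left after deleting its common rules. A problem with at most $\lambda n$ rules is **typical** if:

- **(T1)** its maximum degree is at most $\log n$;
- **(T2)** any two nodes of one piece are within distance $D$ in the problem;
- **(T3)** for each common type, at least two components of the problem are copies of that tree.

### B.1 The Census Determines the Problem up to a Shuffle

**Lemma 4.** *If $G$ and $G'$ are typical and have the same $R$-census, then $G'$ is isomorphic to an even admissible shuffle of $G$.*

*Proof.* The ball of radius $g-1$ around a rule determines whether it is clear, and its type. So the two problems have the same common types, with the same numbers of rows.

Annotate each predicate with its number of tokens in each column. By (T2), the ball $B_R(v)$ and the list of common types determine the annotated piece containing $v$. The census therefore determines how many nodes lie in pieces of each annotated isomorphism type. Dividing by the size of that type gives the number of such pieces.

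Match the annotated pieces of $G$ and $G'$ by isomorphisms. At matched predicates, match the tokens column by column. Match the common rules by type. These identifications make $G'$ a shuffle of $G$. It is admissible because the common rules of $G'$ are clear.

Suppose the permutation of some column is odd. By (T3), two rows of its table are the roots of two components of $G'$ that are copies of their type. Exchange their tokens in this column. This swaps two isomorphic branches, so the graph remains isomorphic to $G'$, and only the parity of this column changes. Repeat for every odd column. ∎

### B.2 Sparse Problems Are Typical

**Lemma 5.** *For large $n$, every $\lambda$-sparse sampler produces a typical problem with probability at least $1-n^{-A}$.*

*Proof.* All estimates below are uniform over the samplers, and $C$ denotes a constant. A given draw contains a given predicate with probability at most $C/n$.

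*Ball sizes.* Explore a ball of fixed radius breadth first, revealing the rules that contain one predicate at a time. Stop if $\log n$ nodes have been found. An unrevealed rule is conditioned only on avoiding at most $\log n$ predicates, an event of probability at least $1/2$. The exploration is thus dominated by a bounded number of generations of a branching process with offspring $C\cdot\mathrm{Bin}(m,2C/n)$.

Every exponential moment of this offspring law is bounded uniformly in $n$. By induction on the generations, so is every exponential moment of the total size. Hence the ball has more than $\varepsilon\log n$ nodes with probability at most $C_\theta n^{-\theta\varepsilon}$, for all $\theta>0$ and $0<\varepsilon<1$.

Letting $\varepsilon\to0$ slowly gives $\kappa=o(\log n)$ such that, with probability at least $1-n^{-A-1}$, all $\ell$-balls have at most $\kappa$ nodes. This gives (T1). The set $\mathcal T$ of possible types with at most $\kappa$ nodes has size at most $C^\kappa=n^{o(1)}$.

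*Isolated copies.* For $\tau\in\mathcal T$, let $\mu_\tau$ be the expected number of subgraphs that are copies of $\tau$. Let $\nu_\tau$ be the number of components that are copies of $\tau$. Given that a particular copy is present, all other rules avoid it with probability at least $(1-C\kappa/n)^m=n^{-o(1)}$. Thus $\mathbb E\nu_\tau\ge n^{-o(1)}\mu_\tau$.

Changing one rule changes $\nu_\tau$ by $O(1)$. By the bounded differences inequality, except with probability $n^{-\omega(1)}$,

$$\nu_\tau\ge n^{-o(1)}\mu_\tau-n^{0.55}\qquad\text{for all }\tau\in\mathcal T.\tag{1}$$

Under (T1), a common type has at least $j=\lceil n^{0.65}\rceil$ disjoint copies. By independence, this has probability at most $\mu_\tau^j/j!$, which is $n^{-\omega(1)}$ if $\mu_\tau<n^{0.6}$. So we may assume that every common type has $\mu_\tau\ge n^{0.6}$. Then (1) gives (T3). It also shows that every type with $\mu_\tau\ge n^{0.7}$ is common.

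*Pieces.* A *defect* is either a copy of some $\tau\in\mathcal T$ with $\mu_\tau<n^{0.7}$, or a short cycle together with all arguments of its rules. A cycle defect with rule arities $b_1,\dots,b_h$ has at most $\sum_i(b_i-1)$ predicates, so its expected count is $O(1)$. The expected number of defects is therefore at most $n^{0.7+o(1)}$. On the events above, the $g$-ball of every non-common rule contains a defect.

Suppose (T2) fails. Then some path within a piece leads from a node $v$ to a node at distance more than $D$. The distance from $v$ takes every intermediate value along this path. So the path contains $J$ non-common rules within distance $D$ of $v$ and at pairwise distance at least $2g+2$. Their defects are disjoint, and a bounded number of further rules joins these defects into one connected graph.

We bound the expected number of such configurations. The $J$ disjoint defects contribute a factor of at most $n^{0.7J+o(1)}$. Add the further rules in an order in which each meets what has already been chosen. A rule of arity $b$ with $t\ge1$ previously chosen arguments contributes at most

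$$C\,m\,(\log n)^t\,n^{b-t}\cdot\lambda n^{-b}=n^{1-t+o(1)}.$$

It reduces the number of components by at most $t-1$, so the values $t-1$ sum to at least $J-1$. The expectation is therefore at most

$$n^{0.7J-(J-1)+o(1)}\le n^{-A-1}.$$

Adding the failure probabilities proves the lemma. ∎

The ball and cycle estimates hold at any fixed radius. With high probability, the census therefore has $n^{o(1)}$ tree entries and $\mathrm{polylog}(n)$ other entries, which gives the size claim in Section 2.3.

**(PC) implies (SF).** For each census attained by a typical problem, choose one such problem $G^*$ and let $F$ take the value $p(G^*)$. Set $F=0$ elsewhere. This definition does not involve a sampler. By Lemma 4 and Theorem 2, $F$ is within $n^{-A}$ of $p$ on every typical problem. Lemma 5 completes the proof. ∎

### B.3 The Hypothesis Is Necessary

Suppose (PC) fails. Then there are $d,c$ such that, for every $k$ and infinitely many $n$, $\mathrm{Chase}_{k,n}$ has a circuit of depth $d$ with at most $n^c$ wires.

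Use the vocabulary $[n]$ and one binary symbol $x\to y$. Give four predicates $s,t,s',t'$ their own colors, and give all others a fifth color. Draw $n$ uniform independent rules. This sampler is $2$-sparse.

Build a network as follows. It keeps a rule $x\to y$ if no other rule has body $x$ or head $y$. It extends this partial injection to a permutation $\pi$, by sending the $i$th element without an image to the $i$th element without a preimage. It then tests whether $\pi^k(s)=t$, by applying the Chase circuit to the $k$ factors

$$\pi\circ(1\;s),\ \pi,\ \dots,\ \pi,\ (1\;t)\circ\pi.$$

The preprocessing uses only comparisons and counting. So for large $n$ this is a $(d',c')$-network, with $d'$ and $c'$ independent of $k$.

Suppose (SF) gives a radius $R\ge1$ for $(d',c',3)$, and take $k=R+1$. Let $E$ be the event that two components are directed paths of $k$ rules, one from $s$ to $t$ and one from $s'$ to $t'$. Choosing the inner predicates and the rule indices gives

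$$\Pr[E]=\Theta\big(n^{2k-2}\cdot n^{2k}\cdot n^{-4k}\big)=\Theta(n^{-2}).$$

Exchanging the heads of the last rules of the two paths maps $E$ bijectively to a disjoint event $E'$ and preserves probabilities. It also preserves the $R$-census, because no $R$-ball contains both ends of a path.

But $p=1$ on $E$ and $p=0$ on $E'$. Every function of the census therefore errs by at least $1/2$ with probability $\Omega(n^{-2})$. This contradicts (SF). ∎

## C Proof of Theorem 3

With constant probability, RP has at most $n/2$ facts and at least $n$ rules. Given this, with probability bounded below in terms of $\ell$, the ball $U$ is a chain of $g/2$ one-premise rules that leads to $q$ and contains no fact. Such a problem is open.

With probability $1-o(1)$, all of the following hold.

1. The numbers of facts, non-facts and rules are each at least $n/\log n$.
2. The maximum degree is at most $\log n$.
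3. The ball $B_{2g}(q)$ is a tree with at most $\log\log n$ nodes.
4. Every query-free problem whose graph is a tree with at most $3\log\log n$ nodes occurs as at least $n^{2/3}$ components.

For item 3, the ball has expected size $O(1)$ and contains a cycle with probability $O(1/n)$.

For item 4, condition on counts satisfying item 1. A tree with $h$ nodes has at least $(n/(2\log n))^h/h!$ placements on predicates and rule indices. Its arities sum to $h-1$, so each placement is a component with probability at least $C^{-h}n^{-(h-1)}$. The expected count is thus $n^{1-o(1)}$. Bounded differences and a union bound apply as in (1).

Open problems have constant probability, so these properties also hold for all but an $o(1)$ fraction of them.

**The false problem.** Let $e$ be a rule at distance $\ell+2$ from $q$. Its ball $\tau_e=B_\ell(e)$ lies in $U$ and omits $q$. By items 3 and 4, $e$ is common.

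For every such $e$ and each of its slots that leads away from $q$, take two unused components that are copies of $\tau_e$. Rotate the slot with the corresponding slots of their roots. This replaces the branch below the slot by a copy cut off at distance $g$ from $q$. In the resulting problem $G_0$, the component of $q$ is isomorphic to $U$. Its label is therefore false.

**The true problem.** Form $\tau_e^+$ by attaching a new fact $z$ and a rule $z\to y$ to each predicate $y$ at depth $\ell$ in $\tau_e$. Its root still has type $\tau_e$, and item 4 applies to it. Perform the same construction with components that are copies of $\tau_e^+$. In the resulting problem $G_1$, the component of $q$ is $U$ with every boundary predicate made provable. Its label is therefore true.

**The network's output.** Each construction uses $O(\log\log n)$ rotations and runs in polynomial time. Every rotation involves three different components, two of which are trees. Its new edges are bridges, so it creates no cycle and preserves admissibility. Under (PC), Lemma 2 gives $|p(G_b)-p(G)|\le n^{-A}$.

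**The census.** By item 3, every short cycle is at distance more than $2\ell$ from the endpoints of all changed edges. So a node within distance $\ell$ of a short cycle keeps its $\ell$-ball. Every other node has a tree as its $\ell$-ball both before and after, and Lemma 1 shows that these trees are isomorphic. The $\ell$-census is unchanged. This argument does not use (PC). ∎

## D Proof of Theorem 4

Treat a formula as a problem with one color and eight ternary symbols, one for each sign pattern. The uniform distribution is sparse. Use the constants of Appendix B with $A=1$.

With probability $1-o(1)$, the formula $G$ is typical, no $D$-ball contains two cycles, and there are at most $\log n$ cycles of length at most $2D$. The last two claims follow from first moments. Connected subgraphs of bounded size with more edges than nodes have expected count $O(1/n)$, and cycles of bounded length have expected count $O(1)$.

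Fix such a formula. Every piece has $\mathrm{polylog}(n)$ nodes. At most $\log n$ pieces contain a cycle, and each of these contains exactly one.

**Satisfying the pieces.** Orient a piece with one cycle so that each node has in-degree at most one. Every clause then points to a variable to which no other clause points. Use that variable to satisfy the clause.

In a tree piece, assign values from a root outward so that every clause has both a true and a false literal. The complementary assignment also satisfies the piece. Choose between the two by an independent fair coin for each tree piece.

The sign of a literal is constant within a column. Call a token *good* if the value of its variable satisfies the literal of its column. Each token in a tree piece is good with probability $1/2$, and each piece has $\mathrm{polylog}(n)$ tokens. By Hoeffding's inequality and a union bound, we can fix the coins so that every column, of length $N\ge n^{2/3}$, has at least $0.45N$ good tokens.

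**Satisfying the common clauses.** Mark one slot in each row, with at most $\lceil N/3\rceil$ marks in each column. In any shuffle, at least $0.1N$ unmarked slots of each column hold good tokens.

While some marked slot holds a token that is not good, rotate it with two remote unmarked slots that hold good tokens, taking $Z=\emptyset$. By Lemma 3, this preserves admissibility. It repairs that slot and affects no other marked slot.

The process ends with an even admissible shuffle $H$ in which every common clause has a true literal. All other clauses lie in pieces and are already satisfied. So $H$ is satisfiable, and a refuter has $p(H)=0$. Theorem 2 gives $p(G)\le1/n$. Averaging over $G$ proves the theorem. ∎
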